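# Slow-to-start traffic on a ring: Burke's property at every density and a sharp lower bound for the delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slow-to-start model of Cáceres, Ferrari and Pechersky on a ring of length $L$. There are $N\ge2$ point cars, initially at rest. They have speed 0 or 1, keep their order, and take an exponential time of mean 1 to restart. On the line, Poisson initial positions lead to free flow with Poisson relative positions only at densities below 1. We show that on the ring no condition on the density is needed: uniform initial positions give uniform final relative positions for all $N$ and $L$. For this initial law, the mean total delay $Q$ of a car is the reciprocal of Erlang's loss probability for $N-1$ servers and load $L$, and a Fredholm determinant gives the law of the delay. No choice of initial positions independent of the starting clocks, combined with any strategy of holding or stopping cars, brings the mean delay per car below $Q/2$. The constant $1/2$ is optimal. When $N/L\to\lambda\in(1,\infty)$ we also find the limit law of the exponentially long time needed to reach free flow.

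## 1. Introduction

Slow-to-start rules describe the time a driver loses on leaving a jam. Barlovic, Santen, Schadschneider and Schreckenberg [1] found that they produce metastable states in cellular automata; see also Gray and Griffeath [9]. Cáceres, Ferrari and Pechersky [3] introduced a continuous model on the line, started from a Poisson process of density $\lambda<1$. Using Burke's theorem [2], they proved that each car stops finitely often and that the final relative positions are again Poisson. Ferrari and Rolla [6] showed that for $\lambda\ge1$ each car stops infinitely often. Shneer and Stolyar [17] studied related discrete models on a ring. They described a jammed regime and suggested, without proof, that its lifetime is exponential in the size of the ring.

We ask how far the results of [3] extend on a closed road, and how much of the delay can be avoided. Their conclusion about the final positions holds on every finite ring, at every density. The critical density appears in the delay instead. Its mean, which we compute exactly, is bounded below density 1, of order $\sqrt N$ at density 1, and exponentially large above it. Rearranging the cars and coordinating the drivers saves at most half of it, whatever the size and density of the ring.

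The argument of [3] needs a stable queue, so we use a different one. We give each car a Poisson clock and identify the final configuration as the least one compatible with the clocks, in the spirit of the least action principle for sandpiles [7]. The results for uniform positions then follow from a bijection between two families of closed chains of clock points. These resemble the cycles of a spanning forest on an annulus and of its dual, which Kenyon [12] counts with determinants. Burke-type properties of other periodic maps were found by Ferrari and Martin [5] and by Corwin, Gu and Sorensen [4]. An avalanche process on a ring with a related transition was solved in [15].

Section 2 states the results. Section 3 constructs the trajectories and Section 4 associates a queue with them. Section 5 gives the bijection, which is applied in Section 6. The lower bound is proved in Section 7 and the limit laws in Section 8.

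## 2. Definition of model and main results

Fix $N\ge2$ and $L>0$. We unroll the ring and work in
$$\Lambda:=\{x\in\mathbb R^{\mathbb Z}:\ x_i\le x_{i+1},\ x_{i+N}=x_i+L\text{ for all }i\}.$$
Labels that agree modulo $N$ denote the same car. Inequalities between vectors, strict or not, are meant in every coordinate, and $(\theta x)_i:=x_{i+1}$.

The positions at time $t$ form a vector $\pi(t)\in\Lambda$. Initially $\pi(0)=y$ and all cars are at rest. Car $i$ is *blocked* when $\pi_i=\pi_{i-1}$. Each car has an independent Poisson clock of rate 1, which runs only while that car is at rest. The car starts at the first ring that finds it unblocked, and then moves left at speed 1 until it reaches car $i-1$. This is the dynamics of [3]. We always take $y$ independent of the clocks.

The *total delay* $D_i$ is the time car $i$ spends at rest, and $s_i:=y_i+D_i$ is its *final relative position*. Let $T$ be the time from which all cars move forever. Then $\pi_i(t)=s_i-t$ for $t\ge T$.

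A random $x\in\Lambda$ is *uniform* if its gaps $(x_i-x_{i-1})_{i=1}^N$ are uniform on their simplex and $x_0 \bmod L$ is uniform and independent of them. This describes $N$ independent uniform points of the ring, labelled in cyclic order.

**Theorem 1.** *For all $N$, $L$ and $y$, the time $T$ is almost surely finite. If $y$ is uniform, so is $s$.*

Let $\gamma_n(u):=e^{-u}u^{n-1}\mathbf 1\{u>0\}/(n-1)!$ and let $\Gamma$ have density $\gamma_N$. Put $\rho:=\gamma_N(L)$ and
$$Q=Q(N,L):=\frac{\mathbb P(\Gamma>L)}{\rho}=\int_0^\infty e^{-x}\Big(1+\frac xL\Big)^{N-1}dx=\sum_{k=0}^{N-1}\frac{(N-1)!}{(N-1-k)!\,L^k}.\tag{1}$$
Thus $1/Q$ is Erlang's loss probability for $N-1$ servers and load $L$.

Let $m$ be Lebesgue measure on $(0,\infty)$ plus a unit mass at 0. For a random variable $X$ with bounded continuous density $f$, set $K_X(u,v):=f(v-u)$ for $v>0$ and $K_X(u,0):=\mathbb P(u+X\le0)$. The Fredholm determinant of this kernel on $[0,x]$ is
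$$\Delta_X(x):=1+\sum_{r\ge1}\frac{(-1)^r}{r!}\int_{[0,x]^r}\det[K_X(u_j,u_k)]_{j,k=1}^r\,m(du_1)\cdots m(du_r).\tag{2}$$

**Theorem 2.** *If $y$ is uniform, then for each $i$ and $x\ge0$,*
$$\mathbb ED_i=Q,\qquad \mathbb E(D_i-x)^+=\frac{\Delta_{\Gamma-L}(x)}{\rho}.$$

Write $I:=N\log(N/L)-N+L$. As $N\to\infty$, formula (1) and Stirling's formula give
$$Q\sim\begin{cases}1/(1-\lambda)&\text{if }N/L\to\lambda<1,\\ \sqrt{\pi N/2}&\text{if }N=L,\\ \lambda^{-1}\sqrt{2\pi N}\,e^{I}&\text{if }N/L\to\lambda\in(1,\infty).\end{cases}$$
The first value is the mean sojourn time in the $M/M/1$ queue of [3].

One might hope to do much better by spreading the cars out, or by holding them back to avoid collisions. A *strategy* is any measurable rule producing trajectories in $\Lambda$, with piecewise constant speeds in $\{0,1\}$, such that all cars begin at rest and a car starts only when its clock rings. It may ignore rings, stop cars at will, and know all the clocks in advance. Under a strategy, $D_i$ and $T$ are defined as above and may be infinite.

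**Theorem 3.** *For all $N$, $L$, $y$ and every strategy,*
$$\frac1N\sum_{i=1}^N\mathbb ED_i\ \ge\ \frac12\,Q(N,L).$$
*The left side is minimized by equally spaced cars following the original dynamics. No constant larger than $1/2$ works for all $N$ and $L$.*

**Theorem 4.** *Let $N\to\infty$, with $L$ depending on $N$.*

*(a) Suppose $y$ is uniform and $(N-L)/\sqrt N\to a\in\mathbb R$. Let $G$ be normal with mean $a$ and variance 1. Then $D_0/\sqrt N$ converges in law, and the tail of the limit at $x>0$ is $-\sqrt{2\pi}\,e^{a^2/2}\Delta_G'(x+)$.*

*(b) If $y$ is uniform and $(N-L)/\sqrt N\to\infty$, then $\rho D_0$ converges in law to an exponential variable of mean 1.*

*(c) If $N/L\to\lambda\in(1,\infty)$, then for any initial positions $(1-1/\lambda)\rho T$ converges in law to an exponential variable of mean 1. Under any strategies, $\liminf\mathbb P(\rho T>t)\ge e^{-t}$ for all $t\ge0$.*

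## 3. Construction of trajectories from the clocks

Let $P_1,\dots,P_N$ be independent Poisson processes of rate 1 on $\mathbb R$, and set $P_{i+N}:=P_i+L$. The coordinate
$$x_i(t):=\pi_i(t)+t$$
grows at unit rate while car $i$ is at rest and is constant while it moves. We may therefore let the clock of car $i$ ring when $x_i$ reaches a point of $P_i$. Almost surely the sets $P_i$ are pairwise disjoint and avoid the initial positions, and we work on this event. Each car starts only finitely often in bounded time, so the trajectories are well defined.

Call $w\in\Lambda$ *admissible* if $w_i\in P_i$ for all $i$. Its coordinates are then strictly increasing. Coordinatewise minima and maxima of admissible vectors are admissible, and only finitely many admissible vectors have $w_0$ in a bounded set.

The windows $(kL,(k+1)L)$ contain chains $w_1<\dots<w_N$ with $w_i\in P_i$ independently and with the same positive probability. Hence admissible vectors exist arbitrarily far in both directions. It follows that for every $y\in\Lambda$ we can define
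$$S(y):=\text{the least admissible vector }w\text{ with }w>y.$$
The map $S$ is monotone, and the law of $S(y)-y$ depends only on the gaps of $y$.

**Lemma 5.** *For the original dynamics, $T<\infty$ and $s=S(y)$. Under any strategy, $y_i+D_i\ge S(y)_i$ for all $i$.*

*Proof.* Consider any strategy. Since the order on the ring is preserved, the delays are either all infinite or all finite. Suppose they are finite. Car $i$ moves at arbitrarily large times, and only while $x_i\in P_i$. So the limit $y_i+D_i$ of $x_i(t)$ lies in $P_i$. The limit vector is admissible and exceeds $y$, hence is at least $S(y)$.

Now take the original dynamics and $w=S(y)$. Suppose that $t_0:=\sup\{t:x(t)\le w\}$ is finite. A car with $x_i(t_0)=w_i$ was unblocked when $x_i$ reached $w_i$, because $x_{i-1}\le w_{i-1}<w_i$. It therefore started. It cannot stop again before $x_{i-1}$ reaches $w_i$, which takes a positive time after $t_0$. Thus $x(t)\le w$ persists beyond $t_0$, a contradiction.

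Hence $x(t)\le w$ for all $t$, and $s=w$ by the first paragraph. Finally, $\sum_{i=1}^Nx_i$ grows at rate at least 1 until all cars are moving, and after that no car stops. So $T<\infty$. ∎

## 4. Queue associated to the ring

Fix $y$ and label the cars so that $y_0<y_1$. Write $\operatorname{next}_i(u):=\min\{p\in P_i:p>u\}$ and define
$$h_0:=y_1,\qquad h_n:=\operatorname{next}_n(\max\{h_{n-1},y_n\})\quad(n\ge1),$$
$$\nu:=\min\{n\ge N:\ h_n-h_{n-N+1}<L\}.$$
Up to customer $\nu$, the $h_n$ are the exit times of a queue with arrival times $y_n$ and exponential services, as in [3].

**Lemma 6.**

*(i) We have $h_n\le s_n$ for $n\ge1$. Moreover $\nu<\infty$, and $h_n=s_n$ for $\nu-N<n\le\nu$.*

*(ii) On an extended probability space there are iid exponential variables $\sigma_1,\sigma_2,\dots$ of mean 1, for which $\nu$ is a stopping time, such that $h_n=\max\{h_{n-1},y_n\}+\sigma_n$ for $n\le\nu$. Also $h_{n-1}>y_n$ for $N<n\le\nu$.*

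*(iii) $h_{\nu-N}-y_1\le T\le h_\nu-y_1$.*

*Proof.* (i) Induction on $n\ge1$ gives $h_n\le s_n$ and $h_{n+N}\ge h_n+L$. So $h_{n+kN}-kL$ is nondecreasing in $k$, bounded, and contained in $P_n$. It is therefore eventually constant. For large $n$ this gives $h_n<h_{n+1}=h_{n-N+1}+L$, so $\nu<\infty$. The periodic extension of $(h_{\nu-N+1},\dots,h_\nu)$ is admissible, exceeds $y$ and is at most $s$. Hence it equals $s$.

(ii) The $h_n$ are found by reading each clock from left to right. For $n\le N$, the process $P_n$ is unread before step $n$. For $n>N$ it has been read only up to $h_{n-N}+L$, and on $\{n\le\nu\}$ we have
$$h_{n-1}\ge h_{n-N}+L>y_n.$$
In both cases, given the past, $h_n-\max\{h_{n-1},y_n\}$ is exponential of mean 1. After step $\nu$ we append independent exponential variables.

(iii) Let $\tau_n$ be the last time with $\pi_n=y_1$. We show by induction that $x_n(\tau_n)=\tau_n+y_1$ equals $h_n$. This holds for $n=1$, since car 1 is not blocked at $y_1$. For $n\ge2$, the number $x_n(\tau_n)$ lies in $P_n$ and exceeds both $y_n$ and $h_{n-1}$, so it is at least $h_n$.

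If it were larger, let $t<\tau_n$ be the last time with $x_n(t)=h_n$. At time $t$ car $n$ either misses a ring or collides. In either case it is blocked, so $\pi_{n-1}(t)=\pi_n(t)\ge y_1$. Then $t\le\tau_{n-1}$ and $h_n=x_{n-1}(t)\le h_{n-1}$, which is impossible.

By (i), cars $\nu-N+1,\dots,\nu$ have thus reached their final coordinates by time $h_\nu-y_1$. This is the upper bound. The lower bound is trivial if $\nu=N$. Otherwise $h_{\nu-N}\le h_{\nu-1}-L<s_{\nu-N}$, so car $\nu-N$ stops again after time $h_{\nu-N}-y_1$. ∎

## 5. Forward and backward loops

An admissible vector $w$ is a *forward loop* if $P_i\cap(w_{i-1},w_i)=\emptyset$ for all $i$. An admissible vector $z$ is a *backward loop* if $P_i\cap(z_i,z_{i+1})=\emptyset$ for all $i$. The reflection $x_i\mapsto-x_{-i}$, applied to the clocks as well, exchanges the two notions. For a backward loop put
$$F(z):=S(\theta z).$$

Suppose $w$ is admissible and $w_j>z_j$ for some $j$. Since $z$ is a backward loop, $w_j>z_{j+1}$, and so $w_{j+1}>z_{j+1}$. Continuing around the ring gives $w>\theta z$. Therefore
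$$\text{every admissible }w\text{ satisfies }\ w\le z\ \text{ or }\ w\ge F(z).\tag{3}$$

**Lemma 7.** *The map $F$ is a bijection from backward loops to forward loops.*

*Proof.* Let $w=F(z)$ and suppose $p\in P_j\cap(w_{j-1},w_j)$. Then $p>w_{j-1}>z_j$, so $p>z_{j+1}$. Replacing $w_j$ by $p$, periodically, gives a smaller admissible vector above $\theta z$. This is impossible, so $w$ is a forward loop.

For a forward loop $w$, let $B(w)$ be the greatest admissible vector with $\theta B(w)<w$. By reflection it is a backward loop. Clearly $z\le B(F(z))<F(z)$, so (3) gives $B(F(z))=z$. By reflection, $F(B(w))=w$. ∎

For $x\ge0$, let $E_x$ be the event that no admissible $w$ has both $w_0<x$ and $w_1>0$.

**Lemma 8.** *Fix $x\ge0$. Almost surely, the number of backward loops $z$ with $z_1<0$ and $F(z)_0>x$ equals $\mathbf 1\{E_x\}$.*

*Proof.* We may assume that $0$ and $x$ are not clock points. If $z$ is such a loop, then by (3) each admissible $w$ has $w\le z$ or $w_0>x$. So $E_x$ holds. Also $z$ is the greatest admissible vector with $z_1<0$, which shows that it is unique.

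Conversely, assume $E_x$ and let $z$ be the greatest admissible vector with $z_1<0$. Suppose $p\in P_j\cap(z_j,z_{j+1})$ with $1\le j\le N$. Replacing $z_j$ by $p$ gives a greater admissible vector $z'$. Then $z_1'>0$, so $j=1$ and $z_0'=z_0<0$, contradicting $E_x$. Thus $z$ is a backward loop. Since $F(z)>z$, we have $F(z)_1>0$, and $E_x$ forces $F(z)_0>x$. ∎

## 6. Final positions and total delay

We use the Mecke formula [14, Chapter 4]. For Poisson processes of rate 1, the expected sum of a nonnegative function over tuples of distinct points equals the Lebesgue integral, over all tuples, of its expectation with those points added to the processes.

Insert a point $z_i$ into each $P_i$, where $z\in\Lambda$. The probability that $z$ is a backward loop is $\prod_{i=1}^Ne^{-(z_{i+1}-z_i)}=e^{-L}$. The vector $S(\theta z)$ depends only on the sets $P_i\cap(z_{i+1},\infty)$, so it is independent of that event. Substituting $y=\theta z$ and writing $dy=dy_1\cdots dy_N$, we obtain for measurable $f\ge0$
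$$\mathbb E\sum_{z\text{ backward}}f(\theta z,F(z))=e^{-L}\int_\Lambda\mathbb Ef(y,S(y))\,dy.\tag{4}$$
In the same way,
$$\mathbb E\sum_{w\text{ forward}}f(w)=e^{-L}\int_\Lambda f(w)\,dw.\tag{5}$$
The simplex of gaps has volume $L^{N-1}/(N-1)!$. Hence $e^{-L}dy$ is the product of $\rho\,dy_0$ and the uniform probability $\mathcal U$ on the gaps.

**Proof of Theorem 1.** Lemma 5 gives $T<\infty$. For measurable $\psi\ge0$, take
$$f=\psi(\text{gaps of }w)\,\mathbf 1\{0<w_0\le1\}$$
in (5), and use the same function of the second argument in (4). The left sides agree by Lemma 7. After integration over $y_0$, the right side of (4) is $\rho\,\mathbb E\psi(\text{gaps of }s)$ for uniform initial gaps. The right side of (5) is $\rho\int\psi\,d\mathcal U$. So the final gaps have law $\mathcal U$.

By translation invariance, the pair formed by $D_0$ and the final gaps is independent of $y_0$. Hence $s_0\bmod L$ is uniform and independent of the final gaps. ∎

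**Proof of Theorem 2.** By symmetry we may take $i=0$. Apply (4) to $f(y,w)=\mathbf 1\{y_0<0,\ w_0>x\}$. Lemma 8 gives
$$\rho\,\mathbb E(D_0-x)^+=\mathbb P(E_x).\tag{6}$$

Consider the nondecreasing map
$$\Phi(u):=\operatorname{next}_N\circ\cdots\circ\operatorname{next}_1(u)-L,$$
which takes values in $P_0$. An admissible vector with $w_0<0<w_1$ exists exactly when $\Phi(0)<0$. Since $\Phi(0)$ has the law of $\Gamma-L$, we get $\mathbb P(E_0)=\mathbb P(\Gamma>L)$. Thus $\mathbb ED_0=Q$.

Let $Z$ be the set of fixed points of $\max\{\Phi,0\}$ in $[0,\infty)$. We claim that, almost surely,
$$E_x=\{Z\cap[0,x]=\emptyset\}.$$
Both events fail if $\Phi(0)<0$, so suppose $\Phi(0)>0$. A fixed point $u\in(0,x)$ yields a forward loop with $w_0=u$, and $E_x$ fails. Conversely, if $w$ violates $E_x$, then $0<w_0<x$ and $\Phi(w_0)\le w_0$. The iterates $\Phi^k(0)$ are then nondecreasing in the finite set $P_0\cap(0,w_0]$, so they reach a fixed point. This proves the claim.

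We compute the correlation functions of $Z$ by the method of Karlin and McGregor [11]. For $u_1\le\dots\le u_r$ and $v_1<\dots<v_r$,
$$\det[\gamma_1(v_k-u_j)]=e^{-\sum_j(v_j-u_j)}\,\mathbf 1\{u_1<v_1\le u_2<v_2\le\dots\le u_r<v_r\}.\tag{7}$$
Indeed, once the exponential factors are removed, each row consists of zeros followed by ones. The determinant is 1 if row $j$ has its first one in column $j$ for every $j$, and 0 otherwise.

The right side of (7) is the density of $(\operatorname{next}_i(u_j))_{j\le r}$ on the event that these points are distinct. Such densities compose by the Cauchy–Binet formula:
$$\int_{v_1<\dots<v_r}\det[\gamma_n(v_k-u_j)]\,\det[\gamma_1(w_k-v_j)]\,dv=\det[\gamma_{n+1}(w_k-u_j)].\tag{8}$$

Take $0<u_1<\dots<u_r$ and let $V_j:=\operatorname{next}_{N-1}\circ\cdots\circ\operatorname{next}_1(u_j)$. Add the points $u_j+L$ to $P_N$. By (7), the conditional probability given $V$ that every $u_j$ is then a fixed point is $\det[\gamma_1(u_k+L-V_j)]$. This vanishes unless the $V_j$ are distinct. By (8) and the Mecke formula, the correlation function is $\det[\gamma_N(L+u_k-u_j)]$.

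If $u_1=0$, we add only the points with $j\ge2$, and require $\operatorname{next}_N(V_1)=v$ for some $v\le L$. The same calculation applies, with first column $\int_{v\le L}\gamma_N(v-u_j)\,dv=K_{\Gamma-L}(u_j,0)$.

So $Z$ has correlation functions $\det[K_{\Gamma-L}(u_j,u_k)]$ with respect to $m$. Inclusion–exclusion gives $\mathbb P(E_x)=\Delta_{\Gamma-L}(x)$. The series converges absolutely because $|Z\cap[0,x]|\le1+|P_0\cap[0,x]|$. Now apply (6). ∎

**Other initial positions.** Given $y$, take $y'$ with uniform gaps and $y'_0=y_0$. Then $y'-L\le y\le y'+L$. By monotonicity of $S$, the delay for $y$ satisfies
$$D'-L\le D_0\le D''+L,\tag{9}$$
where $D'$ and $D''$ each have the law described in Theorem 2. In particular, mean delays are finite for every $y$.

## 7. Lower bound for the delay

We prove Theorem 3. By Lemma 5 and conditioning on $y$, it suffices to study
$$d(y):=\frac1N\sum_{i=1}^N\mathbb E\,[S(y)_i-y_i]$$
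for deterministic $y$. Put $c:=L/N$ and $y^*_i:=ic$.

**Equal spacing is optimal.** For open queues this is a classical principle; see Hajek [10]. On the ring we use a lattice argument familiar from Aubry–Mather theory.

The function $d$ is invariant under translations and under $\theta$. Monotonicity of $S$ gives $|d(y)-d(y')|\le2\max_i|y_i-y_i'|$. Since $\Lambda$ is compact modulo translations, $d$ attains its minimum $d^*$. Also
$$S(y\vee y')\le S(y)\vee S(y'),\qquad S(y\wedge y')\le S(y)\wedge S(y'),$$
and therefore
$$d(y\vee y')+d(y\wedge y')\le d(y)+d(y').$$
So the maximum of two minimizers is a minimizer. If $y$ is a minimizer, then so is $\max_{0\le j<N}(\theta^jy-jc)$, whose $i$th coordinate is $ic+\max_k(y_k-kc)$. This is a translate of $y^*$. Hence $d^*=d(y^*)$, and by symmetry each car has mean delay $d^*$ when the system starts from $y^*$.

We now show that $d^*\ge Q/2$.

**The case $c\le1$.** Let $y$ have uniform gaps and $y_0=0$, and put $M:=\max_{0\le k\le N}(y_k-kc)$. Then $y\le y^*+M$, and $M$ is independent of the clocks. Theorem 2 gives
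$$Q\le d^*+\mathbb EM.\tag{10}$$

The Kac–Spitzer identity [18] states that partial sums $R_k$ of integrable exchangeable variables satisfy
$$\mathbb E\max\{0,R_1,\dots,R_N\}=\sum_{k=1}^N\frac{\mathbb ER_k^+}{k}.$$
We apply it to $R_k=y_k-kc$. Here $R_N=0$, and $y_k/L$ has the beta law with parameters $k$ and $N-k$ for $0<k<N$. The derivative of $u^k(1-u)^{N-k}$ is $(k-Nu)u^{k-1}(1-u)^{N-k-1}$, so
$$\mathbb ER_k^+=\frac{c\,k(N-k)}N\,b_k,\qquad b_k:=\binom Nk\frac{k^k(N-k)^{N-k}}{N^N}.$$
Cauchy's identity [16, Section 1.5] reads
$$\sum_{k=0}^N\binom Nkk^k(N-k)^{N-k}=N!\sum_{j=0}^N\frac{N^j}{j!}.$$
By (1), it says that $\sum_{k=0}^Nb_k=1+Q(N,N)$. Since $b_k=b_{N-k}$ and $Q$ decreases in $L$,
$$\mathbb EM=\frac c2\sum_{k=1}^{N-1}b_k=\frac c2\,\big(Q(N,N)-1\big)\le\frac12Q(N,L).$$
Together with (10), this gives $d^*\ge Q/2$.

**The case $c\ge2$.** Each car waits for its first ring, so $d^*\ge1$. On the other hand, $Q\le\sum_{k\ge0}c^{-k}\le2$.

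**The case $1<c<2$.** Apply Lemma 6 to $y^*$. Put $W_0:=0$ and $W_n:=h_n-y^*_n$ for $n\ge1$. Then
$$W_n=(W_{n-1}-c)^++\sigma_n\quad(n\le\nu),\qquad \mathbb EW_N\le d^*.\tag{11}$$
It suffices to prove that $q:=2\,\mathbb EW_N$ is at least $Q$.

Write $\Sigma_k:=\sigma_1+\dots+\sigma_k$. For $1\le n\le N$, the variable $W_n$ has the law of $\max_{1\le k\le n}(\Sigma_k-(k-1)c)$. In particular $\mathbb EW_n\le q/2$.

When the sequence $\Sigma_k-(k-1)c$ first exceeds $u\ge0$, its overshoot is exponential of mean 1. From then on, its excess over $u$ is a fresh copy of the same sequence. Hence
$$\mathbb P(W_N>u+v)\le\mathbb P(W_N>u)\,\mathbb P(W_N>v),\qquad u,v\ge0.$$
Integrating in $u$ and $v$ gives $\mathbb EW_N^2\le q^2/2$.

Let $V(u):=u^2+(c-2)u$. For $u\ge0$ and $w=(u-c)^+$,
$$\mathbb EV(w+\sigma_1)=w(w+c)+c\ \ge\ u(u-c)+c=V(u)+c-2(c-1)u.$$
Sum this over the first $N$ steps of (11). Since $V(u)\le u^2$, we obtain
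$$\tfrac12q^2+(L-N)q\ge L.\tag{12}$$

The number $Q$ satisfies the opposite inequality. Let $g(x):=e^{-x}(1+x/L)^{N-1}$ for $x\ge0$. Then $\int g=Q$, and $0\le g\le1$ because $L>N$. Hence $\int xg(x)\,dx\ge\int_0^Qx\,dx=Q^2/2$. Integrating the identity $((L+x)g)'=(N-L-x)g$ gives
$$L=(L-N)Q+\int_0^\infty xg(x)\,dx\ \ge\ (L-N)Q+\tfrac12Q^2.$$
Comparison with (12) yields $q\ge Q$.

**The constant is optimal.** Fix $c=1+\varepsilon>1$ and keep the notation of (11). We use Kingman's second moment argument [13]. Let $U_1:=0$ and $U_{n+1}:=(U_n+\sigma_n-c)^+$, so that $W_n=U_n+\sigma_n$ for $n\le\nu$. Then
$$\mathbb E[U_{n+1}^2-U_n^2\mid\sigma_1,\dots,\sigma_{n-1}]\le1+\varepsilon^2-2\varepsilon U_n.$$
Sum over $n\le\nu\wedge k$ and let $k\to\infty$. With Lemma 6(i) and Wald's identity, this gives
$$Nd^*=\mathbb E\sum_{n=\nu-N+1}^\nu W_n\le\Big(\frac{1+\varepsilon^2}{2\varepsilon}+1\Big)\mathbb E\nu=\frac{c^2}{2\varepsilon}\,\mathbb E\nu.$$

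By Lemma 6(ii), $W_n-W_{n-1}=\sigma_n-c$ for $N<n\le\nu$. So for $k\ge N$,
$$0\le\mathbb EW_{\nu\wedge k}=\mathbb EW_N-\varepsilon\,\mathbb E(\nu\wedge k-N).$$
Hence $\mathbb E\nu\le N+d^*/\varepsilon$. As $d^*$ is finite, the two bounds imply $\limsup_Nd^*\le c^2/(2\varepsilon)$. Meanwhile $Q(N,cN)\to c/\varepsilon$ by (1). Thus $\limsup_Nd^*/Q\le c/2$, and $c$ can be taken arbitrarily close to 1. This completes the proof of Theorem 3. ∎

## 8. Large rings

We prove Theorem 4. For an integrable $Y\ge0$, the function $\mathbb E(Y-x)^+$ is convex with right derivative $-\mathbb P(Y>x)$. If such functions converge to a finite limit for all $x\ge0$, then the variables are tight, and the derivatives converge at every $x>0$ where the limit is differentiable. This gives convergence in law.

**(a)** Let $X_N:=(\Gamma-L)/\sqrt N$. Theorem 2 and a change of variables in (2) give
$$\mathbb E(D_0/\sqrt N-x)^+=\frac{\Delta_{X_N}(x)}{\rho\sqrt N}.$$
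By the local central limit theorem, $K_{X_N}\to K_G$ uniformly and $\rho\sqrt N\to e^{-a^2/2}/\sqrt{2\pi}$. Hadamard's inequality bounds the $r$th term of (2) by $C^r(1+x)^rr^{r/2}/r!$, with $C$ independent of $N$. Hence $\Delta_{X_N}(x)\to\Delta_G(x)$.

**(b)** Fix $t\ge0$. By Section 6,
$$\mathbb E(\rho D_0-t)^+=\mathbb P(Z\cap[0,t/\rho]=\emptyset).$$
Here $\mathbb P(0\in Z)=\mathbb P(\Gamma\le L)\to0$. The $r$th factorial moment of $|Z\cap(0,t/\rho]|$ is
$$\int_{(0,t/\rho]^r}\det[\gamma_N(L+u_k-u_j)]\,du.$$
Expand the determinant. For each permutation, the integral factors over its cycles. A cycle of length 1 contributes $t$. For a cycle of length $\ell\ge2$, integrate all but one of its variables over $\mathbb R$. By Stirling's formula its contribution is at most
$$t\,\frac{\gamma_{\ell N}(\ell L)}{\gamma_N(L)}=(1+o(1))\,\frac{t\,e^{-(\ell-1)I}}{\sqrt\ell}.$$
This tends to 0, because $I\ge(N-L)^2/(2N)$ when $L\le N$. So the factorial moments tend to $t^r$, and the count is asymptotically Poisson of mean $t$. Therefore $\mathbb E(\rho D_0-t)^+\to e^{-t}$.

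**(c)** Now $\rho$ is exponentially small in $N$. By (9) and (b), $\rho D_0$ is asymptotically exponential for any initial positions. Under a strategy, $T$ is at least the delay of car 0, which by Lemma 5 is at least its delay in the original dynamics. This proves the last assertion.

Return to the original dynamics and Lemma 6. Before customer $\nu$ leaves, the queue can be idle only during $[y_1,y_N]$. Thus $0\le h_n-y_1-\Sigma_n\le L$ for $n\le\nu$. Also $D_\nu=h_\nu-y_\nu$ and $|D_\nu-D_0|\le L$. Consequently
$$D_0=\Sigma_\nu-\nu L/N+O(L),\qquad \Sigma_{\nu-N}\le T\le\Sigma_\nu+L.$$
By the strong law, $\sup_{n\ge N}|\Sigma_n/n-1|\to0$ in probability. Since $D_0/N\to\infty$ in probability, so does $\nu/N$. It follows that $T/\nu\to1$ and $D_0/\nu\to1-1/\lambda$ in probability. Hence $(1-1/\lambda)\rho T$ has the same limit law as $\rho D_0$. ∎

## 9. Final remarks

For $\lambda>1$ the limits of long time and long road do not commute. If time goes to infinity first, Theorem 1 gives free flow whose local limit is Poisson of intensity $\lambda$. On the line, the moving cars approach a Poisson process of intensity 1 [6].

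When all cars start at the same point, Lemma 6 reduces Theorem 4(c) to waiting for $N$ Poisson points to fall in a window of length $L$. That special case is a classical problem on scan statistics [8].

Theorems 1 and 2 extend to drivers with different rates $\mu_1,\dots,\mu_N$. In both (4) and (5), the factor $e^{-L}$ becomes $\prod_i\mu_ie^{-\mu_ig_i}$ under the integral, where $g_i$ is the gap ahead of car $i$. The preserved gap law is therefore that of independent exponentials of rates $\mu_i$, conditioned on their sum being $L$. For this initial law the proof of Theorem 2 applies, with $\Gamma$ the unconditioned sum and $\rho$ its density at $L$. In particular, the quickest and the slowest driver have the same delay distribution.

We have not determined the limit law of $T$ for $\lambda\le1$. The proofs rely on the lack of memory of the clocks and do not cover other laws for the starting times.
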